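# Actual Causation and the Elimination of Nondeterminism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers (2025a) gives one definition of actual causation for both deterministic and nondeterministic causal models. This makes it possible to ask whether the nondeterminism can be eliminated. Given a nondeterministic model, is there a deterministic model with hidden variables that respects its graph, allows the same experimental outcomes, and has the same actual causes whatever values the hidden variables take? I show that there always is, but that it may require hidden common causes. There is a model with four binary endogenous variables for which no Markovian model works, however many noise variables and mediators it adds. I characterize the equations for which hidden noise always suffices, the equations for which unshared hidden variables always suffice, and the graphs for which unshared hidden variables always suffice. For binary variables, every equation that is deterministic on some inputs and nondeterministic on others can force a hidden common cause.

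**Keywords:** nondeterminism; actual causation; hidden variables; confounding

## 1. Introduction

Beckers (2025b) generalizes structural causal models by letting an equation return a set of possible values. In (Beckers, 2025a) he uses these models to define actual causation as counterfactual dependence in a *structural simplification*. The usual response to nondeterminism is to treat it as ignorance: add a noise variable to each equation and recover a deterministic model (Balke and Pearl, 1994; Pearl, 2009). Since Beckers's definition applies before and after this step, we can ask whether the step can be taken without changing what causes what.

For probabilities of counterfactuals the corresponding question is understood. Independent noise for each row of each equation reproduces the nondeterministic semantics (Galhotra and Halpern, 2024; Beckers, 2025c). For a confounded binary treatment and outcome, the two kinds of model attain the same counterfactual distributions (Watson and Beckers, 2026, Prop. 2.1). Accordingly, the argument in (Beckers, 2025c) that nondeterminism is irreducible relies on a further, informal requirement, that added variables be realistic.

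For actual causation, the closest work I know is Halpern (2016). He shows that conservatively adding variables to a deterministic model can change Halpern–Pearl verdicts, and that it can make one version of that definition imitate another. Halpern and Hitchcock (2010) propose characterizing when verdicts are stable under added variables. Neither paper considers removing nondeterminism while preserving all verdicts at once.

I determine what hidden structure this takes, placing no realism requirement on the hidden variables. The next section gives the definitions (Sec. 2), and an example then shows where the difficulty lies (Sec. 3). After that I allow hidden noise (Sec. 4), hidden mediators (Sec. 5), and finally hidden common causes (Sec. 6). The first two suffice for classes of equations that I characterize exactly. The third always suffices.

## 2. Causal Models and Actual Causation

Definitions 1 and 2 are those of Beckers (2025a), in abbreviated notation.

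**Definition 1.** A *causal model* $M$ has exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a range $\mathcal R(Z)$ for each variable, and a directed acyclic graph $G$ in which the exogenous variables are roots. A *row* of $Z\in\mathcal V$ is a setting of its parents $Pa_Z$. The equation of $Z$ is a function $f_Z$ from rows to nonempty subsets of $\mathcal R(Z)$.

All variable sets and ranges are finite, and each variable of $M$ has at least two values. A row $q$ with $|f_Z(q)|>1$ is a *chance row*. An equation without chance rows is *deterministic*.

A *world* $w$ gives a value $w_Z$ to each variable $Z$, and its exogenous part is its *context*. I write $p_Z$ for the row of $Z$ in $w$. The world is a *solution* if $w_Z\in f_Z(p_Z)$ for all $Z\in\mathcal V$. An intervention $I$ replaces some equations by constants and deletes the edges into their variables, giving a model $M_I$ with graph $G_I$. The *actualized refinement* $M^w$ has the same graph as $M$ and the equations

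$$f^w_Z(p_Z)=\{w_Z\},\qquad f^w_Z(q)=f_Z(q)\quad(q\ne p_Z).$$

For distinct $X,Y\in\mathcal V$, we say that $Y$ *counterfactually depends* on $X$ in $(M,w)$ if, for some $x'$, the model $(M^w)_{X\leftarrow x'}$ has a solution with the context of $w$ in which $Y\neq w_Y$.

Call a set of edges $K\subseteq G$ *closed* if it contains every edge $A\to Z$ of $G$ for which $A$ is an ancestor of $Z$ in $K$. Write $Pa^K_Z$ for the parents of $Z$ in $K$.

**Definition 2.** A *structural simplification* of $M$ has a closed graph $K\subseteq G$. Its equation for $Z$ maps each setting of $Pa^K_Z$ to the union of the sets $f_Z(q)$ over all rows $q$ extending that setting.

$X=w_X$ is an *actual cause* of $Y=w_Y$ in $(M,w)$ if there is a model $M_2$ with solution $w$ such that $M_2^w$ is a structural simplification of $M^w$ and $Y$ counterfactually depends on $X$ in $(M_2,w)$.

I shorten this to "$X$ causes $Y$". It is convenient to restate it without reference to $M_2$.

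**Definition 3.** A set $P\subseteq Pa_Z$ *suffices for* a row $p$ and value $z$ if $f_Z(q)=\{z\}$ for every row $q\ne p$ that agrees with $p$ on $P$. A graph $K\subseteq G$ is *sufficient* at $w$ if $Pa^K_Z$ suffices for $(p_Z,w_Z)$ for every $Z\in\mathcal V$. It is *admissible* if it is sufficient and closed.

A *$K$-alternative for $X$* is a world $w'$ with the context of $w$ in which each endogenous $Z\ne X$ has a *supporting row*: a row $r$ that agrees with $w'$ on $Pa^K_Z$ and satisfies $w'_Z\in f^w_Z(r)$.

**Proposition 1.** $X$ causes $Y$ in $(M,w)$ iff there are an admissible $K$ and a $K$-alternative $w'$ for $X$ with $w'_Y\ne w_Y$.

All proofs are in the Appendix.

### 2.1 Completions

Let $N$ be a deterministic model whose exogenous and endogenous variables include those of $M$, with the same ranges. The variables of $M$ are *visible* and the others are *hidden*. I write $\lambda$ for a setting of the hidden exogenous variables. A variable *feeds* $Z\in\mathcal V$ if $N$ has a directed path from it to $Z$ whose interior nodes are all hidden.

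**Definition 4.** $N$ is a *completion* of $M$ if the following hold.

**[C1.]** For every intervention $I$ on visible variables, the solutions of $M_I$ are exactly the visible parts of the solutions of $N_I$.

**[C2.]** A visible variable feeds $Z$ only if it is a parent of $Z$ in $M$.

The completion is *exact* if in addition:

**[C3.]** For every such $I$, every solution $n$ of $N_I$ with visible part $w$, and all distinct $X,Y\in\mathcal V$ not set by $I$: $X$ causes $Y$ in $(N_I,n)$ iff $X$ causes $Y$ in $(M_I,w)$.

The empty intervention is included. C1 says that the two models allow the same experimental outcomes, and C2 says that $N$ adds no edges between visible variables. C3 says that learning the hidden variables would never make us revise a verdict.

A completion is *plain* if all its hidden variables are exogenous. A visible variable is *confounded* if some hidden variable feeds both it and another visible variable. A completion is *Markovian* if no visible variable is confounded. Thus a Markovian completion may replace each equation by an arbitrary deterministic network, as long as these networks share no hidden variable.

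## 3. Informal Overview and Motivation

Beckers (2025a, Sec. 7) recommends a nondeterministic equation for a thrower who is not always accurate. The following example surrounds that equation with deterministic ones.

**Example 1 (Shield).** A shield stands in front of a bottle ($W=1$). If Suzy only wants to practise ($D=0$), she throws a rock exactly when the shield is up. If she wants to break the bottle ($D=1$), she throws exactly when it is down. A throw ($ST=1$) may or may not be on target ($SH$). The bottle survives ($Y=1$) iff the shield is up or no rock is on target. With $D$ exogenous, the equations are

$$W=1,\qquad ST=W\oplus D,\qquad SH\in\begin{cases}\{0,1\}&\text{if }ST=1\\ \{0\}&\text{if }ST=0,\end{cases}\qquad Y=W\lor\lnot SH.$$

Suppose first that Suzy practises, throws, and misses. Given her miss, $SH=0$ whether or not she throws, so the edge $ST\to SH$ can be removed. The indirect path from $W$ to $Y$ is then gone, which allows us to remove $W\to Y$ as well. Hence $SH=0$ causes $Y=1$. The miss and the shield overdetermine the bottle's survival.

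Suppose instead that she wants to break the bottle and is deterred by the shield. A throw might have been on target, so $ST\to SH$ must stay. Closedness now forbids removing $W\to Y$ while keeping $SH\to Y$. Hence $SH=0$ does not cause $Y=1$.

The obvious completion adds an accuracy variable, with $SH=ST\land SA$. The first story requires $SA=0$. But with $SA=0$ the edge $ST\to SH$ can be removed in the second story too, and the second verdict changes.

This is no defect of the particular completion. Any deterministic mechanism that lets Suzy's miss be detached from her throw also lets it be detached from her not throwing. Nor can a private mechanism for $Y$ repair the damage, since it receives the same inputs in both stories. Section 5 turns this into a proof. Section 6 shows that a hidden cause shared by the two mechanisms removes the obstacle.

## 4. Hidden Noise

The *canonical completion* of $M$ has an exogenous variable $\Lambda_{Z,q}$ with range $f_Z(q)$ for each $Z\in\mathcal V$ and each row $q$. It sets $Z=\Lambda_{Z,q}$ when the row of $Z$ is $q$. This is the standard response-variable construction, with one variable per row as in (Galhotra and Halpern, 2024). Although it need not be exact, it determines the verdicts of $M$.

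**Theorem 1.** $X$ causes $Y$ in $(M,w)$ iff $X$ causes $Y$ in every solution of the canonical completion whose visible part is $w$.

So nondeterministic causes are the causes of which one can be certain without knowing the canonical noise. (Khan et al. (2024) distinguish certain from possible causes in the situation calculus, where the uncertainty concerns the execution of an action sequence.) The universal quantifier is perhaps unexpected, because Definition 2 is built from claims about what *might* have happened.

### 4.1 Exact Plain Completions

Exactness requires that non-causes be certain too. A *line* is the set of rows obtained from one row by varying a single parent. A *selection* of an equation $f$ is a function $\gamma$ with $\gamma(q)\in f(q)$ for all rows $q$.

**Definition 5.** A selection is *proper* if it is non-constant on every line that contains a chance row. An equation $f$ is *scrambling* if, for all distinct rows $p,q$ and all $z\in f(p)$ and $z'\in f(q)$, some proper selection $\gamma$ has $\gamma(p)=z$ and $\gamma(q)=z'$.

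Deterministic equations and equations without parents are scrambling. So is the equation that returns $\{0,1\}$ for every value of a single three-valued parent.

**Theorem 2.**

(a) If every equation of $M$ is scrambling, then $M$ has an exact completion that is plain and Markovian.

(b) If $f$ is not scrambling, then some model whose only nondeterministic equation is $f$ has no exact plain completion.

## 5. Hidden Mediators

Hidden endogenous variables handle more equations. What they cannot handle, as long as they are not shared, is the feature of Suzy's miss that Example 1 exploits.

**Definition 6.** A *fluke* of $f$ consists of a chance row $p$, a value $z\in f(p)$, and a parent $A$, such that $f(q)=\{z\}$ for every row $q\ne p$ that differs from $p$ only in $A$.

In a fluke, chance delivers the very outcome that every other value of $A$ would have guaranteed. A scrambling equation has no fluke, since no selection with $\gamma(p)=z$ could be proper.

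**Theorem 3.**

(a) If no equation of $M$ has a fluke, then $M$ has an exact Markovian completion, with one hidden endogenous variable per equation.

(b) If $f$ has a fluke, then some model whose only nondeterministic equation is $f$ has no exact Markovian completion. Indeed, that model has a variable $Y$ with a deterministic equation that is confounded in every exact completion.

For Suzy's equation, the model in (b) is Example 1. The proof shows that every $\lambda$ that makes her miss in the first story produces a wrong verdict in one of the two stories. So, for every Markovian completion and every distribution on $\lambda$,

$$\Pr(\text{wrong verdict when }D=0)+\Pr(\text{wrong verdict when }D=1)\ \ge\ \Pr(\text{Suzy misses when }D=0).$$

The argument borrows its form from Bell (1964): hold the hidden state fixed, change a setting, and use the fact that one mechanism has no access to that setting.

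For binary variables both characterizations become simple.

**Corollary 1.** Let $f$ be the equation of a binary variable with binary parents. Then $f$ is scrambling iff it is deterministic or has no parents. It has no fluke iff it is deterministic or all its rows are chance rows.

Two equations from (Beckers, 2025a) therefore separate the three levels. That of his two-treatment example, in which either treatment may or may not work, can force hidden mediators but never forces confounding by itself. Suzy's equation can force confounding.

## 6. Hidden Common Causes

**Theorem 4.** Every causal model has an exact completion in which each hidden variable feeds at most two visible variables. Moreover, whenever a hidden variable feeds two, they can be named $Z$ and $Y$ so that $Z$ is an interior node of a directed path in $G$ from a parent of $Y$ to $Y$.

The construction prevents the original connections from ever being removed, and simulates their removal instead. Each edge gets hidden *switches*, all of which are constantly on. The mechanism for $Z$ can be detached from the switches of some incoming edges only if its remaining parents suffice. Closedness lets a later mechanism be detached from a switch only if the earlier one has been. Finally, a mechanism that reads a parent as switched off substitutes an arbitrary value for it, as in the edge cutting of Janzing et al. (2013).

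Since the switches are constants, they create no correlations. They matter because Definition 2 is sensitive to ancestry as well as to values.

### 6.1 Shortcuts

An edge $W\to Y$ is a *shortcut* if there is also a longer directed path from $W$ to $Y$. In the absence of shortcuts, the completion of Theorem 4 is Markovian. No weaker restriction on the permitted edges guarantees an exact Markovian completion.

**Theorem 5.** Let $G_0$ be a directed acyclic graph on $\mathcal V$. The following are equivalent.

(i) $G_0$ has no shortcut.

(ii) Every model with endogenous variables $\mathcal V$, whose edges within $\mathcal V$ lie in $G_0$ and whose exogenous variables have at most one child each, has an exact Markovian completion.

## 7. Conclusion

Nondeterminism can always be eliminated without changing Beckers's verdicts of actual causation. The table lists, for each kind of completion, exactly which equations can be used freely without losing the existence of an exact completion of that kind.

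| Completion | Equations | Binary equations |
|---|---|---|
| Plain | Scrambling | Deterministic, or without parents |
| Markovian | Without flukes | Deterministic, or with chance rows only |
| Unrestricted | All | All |

Thus someone who reads nondeterministic equations as ignorance of separate deterministic mechanisms must accept that some of their verdicts would be overturned by fuller knowledge. This holds even if unrealistic variables are allowed.

Theorems 2, 3 and 5 classify equations and graphs. They do not classify individual models, since a model may contain a fluke and a shortcut that never interact. I leave that finer problem open.

## Appendix: Proofs of Theorems

**Proposition 1.** *$X$ causes $Y$ iff some admissible $K$ has a $K$-alternative for $X$ that changes $Y$.*

**Proof.** Suppose $M_2^w$ is a structural simplification of $M^w$ with graph $K$. Then $K$ is closed. On the actual values of $Pa^K_Z$, the equation of $Z$ in $M_2^w$ returns $\{w_Z\}$. This set is the union of $f^w_Z(q)$ over the rows $q$ extending those values, so $K$ is sufficient.

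Conversely, let $K$ be admissible, and let $M_2$ be the structural simplification of $M$ with graph $K$. Then $w$ is a solution of $M_2$. Compare $M_2^w$ with the simplification of $M^w$ that has graph $K$. On the actual setting of $Pa^K_Z$, both return $\{w_Z\}$, by sufficiency. On any other setting they agree because $p_Z$ does not extend it. So the two models are equal.

In both directions, the solutions of $(M_2^w)_{X\leftarrow x'}$ in the context of $w$, as $x'$ varies, are exactly the $K$-alternatives for $X$. ∎

Call a parent $A$ *pivotal* for $Z$ at $w$ if $f_Z(q)\ne\{w_Z\}$ for some row $q\ne p_Z$ that differs from $p_Z$ only in $A$. Call an edge $A\to Z$ *idle* if $f_Z$ is deterministic and does not depend on $A$.

**Lemma 1.** The following hold at any solution $w$ of any model.

- **(F1)** If $A$ is pivotal for $Z$, then every sufficient graph contains $A\to Z$.
- **(F2)** If $J$ is sufficient, then $\mathrm{cl}(J)=\{A\to Z\in G: A\text{ is a }J\text{-ancestor of }Z\}$ is admissible.
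- **(F3)** Let $K$ be sufficient and let $w'$ be a $K$-alternative for $X$. If $Z\ne X$ and $w'$ agrees with $w$ on $Pa^K_Z$, then $w'_Z=w_Z$. Hence $w'$ differs from $w$ only at $X$ and its $K$-descendants, and $w'=w$ if $w'_X=w_X$.
- **(F4)** If $Y$ counterfactually depends on $X$, then $X$ is an ancestor of $Y$ in every sufficient graph.
- **(F5)** Adding or deleting idle edges, while keeping the graph acyclic, changes no verdict.

**Proof.** F1 and the first claim of F3 restate sufficiency. The rest of F3 follows by induction along the graph. For F2, $\mathrm{cl}(J)$ contains $J$ and has the same ancestor relation. For F4, every $G$-alternative is a $K$-alternative, so F3 applies.

For F5, let $G'\supseteq G$ add only idle edges. If $K$ is admissible in $G$, then it is sufficient in $G'$, and its closure in $G'$ adds only edges of $G'-G$. If $K'$ is admissible in $G'$, then $K'\cap G$ is admissible in $G$. Neither operation changes the alternatives. ∎

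Beckers's convention excludes idle edges. By F5 I may list them in constructions, since deleting them afterwards preserves C1–C3 and creates no confounding.

In a plain completion $N$ we may likewise assume that the graph contains $G$. By C2, the equations then have the form $Z=\gamma_{Z,\lambda}(Pa_Z)$. Applying C1 to interventions on the endogenous parents of $Z$ shows that $f_Z(q)$ is the set of values $\gamma_{Z,\lambda}(q)$ as $\lambda$ varies. Note also that $N_I$ is a plain completion of $M_I$.

**Lemma 2.** Let $N$ be a plain completion, let $L$ be admissible at its solution $(w,\lambda)$, and put $K=L\cap G$. Then $K$ is closed, $\gamma_{Z,\lambda}$ equals $w_Z$ on all rows agreeing with $p_Z$ on $Pa^K_Z$, and the visible part of each $L$-alternative for $X$ is a $K$-alternative for $X$.

**Proof.** The first two claims follow directly from the closedness and sufficiency of $L$. For the third, let $(r,\ell)$ support $Z$ in the alternative $(w',\lambda)$. Then $r$ agrees with $w'$ on $Pa^K_Z$, and $w'_Z=\gamma_{Z,\ell}(r)\in f_Z(r)$. If $r=p_Z$, then $(r,\ell)$ has the actual values on all $L$-parents of $Z$, so $w'_Z=w_Z$. In either case $w'_Z\in f^w_Z(r)$. ∎

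---

**Theorem 1.** *$X$ causes $Y$ in $(M,w)$ iff it does so in every solution of the canonical completion with visible part $w$.*

**Proof.** ($\Rightarrow$) Let $K$ be admissible, let $w'$ be a $K$-alternative for $X$ that changes $Y$, and let $(w,\lambda)$ be a solution. Form $L$ by adding the edges $\Lambda_{Z,p_Z}\to Z$ to $K$. All other noise variables are childless in $L$, so $L$ is closed.

Consider the rows of $Z$ that agree with $p_Z$ on $Pa^K_Z$. At $p_Z$, the variable $Z$ reads the retained value $\lambda_{Z,p_Z}=w_Z$. At any other such row it reads a variable with range $\{w_Z\}$. So $L$ is sufficient.

Let $r$ support $Z$ in $w'$. If $r=p_Z$, then $w'_Z=\lambda_{Z,r}$. Otherwise $\Lambda_{Z,r}$ is not an $L$-parent of $Z$, so a supporting row may give it the value $w'_Z$. Thus $(w',\lambda)$ is an $L$-alternative.

($\Leftarrow$) Choose $\lambda_{Z,p_Z}=w_Z$, and for $q\ne p_Z$ choose $\lambda_{Z,q}\ne w_Z$ whenever $f_Z(q)\neq\{w_Z\}$. Take an admissible $L$ showing that $X$ causes $Y$ at $(w,\lambda)$. By this choice of $\lambda$ and the second claim of Lemma 2, $L\cap G$ is sufficient at $w$. The other two claims finish the proof. ∎

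---

**Theorem 2(a).** *A model with scrambling equations has an exact plain Markovian completion.*

**Proof.** Let $\Gamma_Z$ be the set of proper selections of $f_Z$. Every value in $f_Z(q)$ is taken at $q$ by a member of $\Gamma_Z$. This follows from Definition 5 if $Z$ has parents, and is trivial otherwise.

I encode $\Gamma_Z$ by the syndrome map of Hamming (1950). Choose a surjection $\pi_Z:\mathbb F_2^{k}\to\Gamma_Z$, and add a binary exogenous variable $\Lambda_{Z,s}$ for each $s\in\mathbb F_2^k$. Put

$$Z=\gamma_{Z,\lambda}(Pa_Z),\qquad \gamma_{Z,\lambda}=\pi_Z\Big(\sum_s\lambda_{Z,s}\,s\Big).$$

This is a plain Markovian completion $N$. From any $\lambda$, any member of $\Gamma_Z$ can be reached by flipping one bit.

Fix $I$ and a solution $(w,\lambda)$ of $N_I$. Only variables not set by $I$ need attention.

*From $N$ to $M$.* Let $L$ be admissible and put $K=L\cap G_I$. By Lemma 2 it is enough to show that $K$ is sufficient. The proper selection $\gamma_{Z,\lambda}$ is constant on the rows agreeing with $p_Z$ on $Pa^K_Z$. If there is more than one such row, each of them lies on a line consisting of such rows. So none is a chance row, and $f_Z$ returns $\{w_Z\}$ on all of them.

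*From $M$ to $N$.* Let $K$ be admissible, and let $w'$ be a $K$-alternative for $X$ with supporting rows $r_Z$. For each $Z\ne X$ with $r_Z\ne p_Z$, choose $\gamma'_Z\in\Gamma_Z$ with $\gamma'_Z(p_Z)=w_Z$ and $\gamma'_Z(r_Z)=w'_Z$. Choose also a bit whose flip turns $\gamma_{Z,\lambda}$ into $\gamma'_Z$. Let $L$ consist of $K$ and all noise edges except those from the chosen bits.

The chosen bits are childless, so $L$ is closed. Both available selections give $w_Z$ at $p_Z$, and every selection gives $w_Z$ at the other rows agreeing with $p_Z$ on $Pa^K_Z$. So $L$ is sufficient. The rows $r_Z$, with the chosen bits flipped, support the alternative $(w',\lambda)$. ∎

**Theorem 2(b).** *An equation $f$ that is not scrambling occurs in an otherwise deterministic model with no exact plain completion.*

**Proof.** Let $p,q,z,z'$ violate Definition 5. The model has an exogenous $D$ and an endogenous $X=D$, both ranging over the rows of $f$. The variable $Z$ has equation $f$, and each parent $A$ of $Z$ copies its coordinate from $X$. There are also childless binary variables

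$$S_{A,a,c}=1\iff A=a\ \text{ or }\ Z=c\qquad(A\in Pa_Z,\ a\in\mathcal R(A),\ c\in\mathcal R(Z)),$$

$$Y=1\iff (X,Z)=(q,z')\ \text{ or }\ (X=p\text{ and }Z\ne z).$$

Suppose $N$ is an exact plain completion. The deterministic equations are unchanged in $N$. Write $\gamma_\lambda$ for $\gamma_{Z,\lambda}$.

*Step 1: every $\gamma_\lambda$ is proper.* Suppose $\gamma_\lambda$ has constant value $c$ on a line in direction $A$ through a chance row. Let $r$ be another row of that line. Consider the context $(D=r,\lambda)$ and the variable $S=S_{A,r_A,c}$.

In $N$, removing just $A\to Z$ and $A\to S$ gives an admissible graph. In that graph, changing $Z$ allows $S=0$. So $Z$ causes $S$ in $N$.

In $M$, the chance row makes $A$ pivotal for $Z$. An admissible graph containing $Z\to S$ therefore contains $A\to Z$, and so also $A\to S$. By F3, $S$ remains $1$ in every alternative for $Z$. This contradicts C3.

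*Step 2: some $\ell$ has $\gamma_\ell(p)=z$ and $\gamma_\ell(q)=z'$.* If $p$ is not a chance row, any $\ell$ with $\gamma_\ell(q)=z'$ will do. Otherwise choose $\lambda$ with $\gamma_\lambda(p)=z$, and consider the context $(D=p,\lambda)$, in which $Y=0$.

In $M$, setting $X$ to $q$ may give $Y=1$, so $X$ causes $Y$. By C3, $N$ has an admissible $L$ and an $L$-alternative $n'$ for $X$ with $n'_Y=1$.

Now $X$ is pivotal for each $A\in Pa_Z$, each such $A$ is pivotal for $Z$ in $N$ by Step 1, and $Z$ is pivotal for $Y$. So $L$ contains all these edges, and by closedness it contains $X\to Y$. By F3, $n'_X\ne p$. Hence $n'_X=q$ and $n'_Z=z'$. The supporting row of $Z$ is therefore $(q,\ell)$ for some $\ell$ with $\gamma_\ell(q)=z'$ that agrees with $\lambda$ on the retained noise. Sufficiency of $L$ gives $\gamma_\ell(p)=z$.

Together, the two steps contradict the choice of $p,q,z,z'$. ∎

---

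**Theorem 3(a).** *A model without flukes has an exact Markovian completion.*

**Proof.** Take the canonical noise variables. For each $Z$, add a hidden endogenous $C_Z$ whose range is the disjoint union of $\mathcal R(Z)$ and the set of rows of $Z$. Its parents are $Pa_Z$, and on row $q$ it takes the value

$$c_Z(q)=\begin{cases}z&\text{if }f_Z(q)=\{z\},\\ q&\text{if }q\text{ is a chance row.}\end{cases}$$

The parents of $Z$ are $C_Z$ and the variables $\Lambda_{Z,q}$. Put $Z=C_Z$ if $C_Z\in\mathcal R(Z)$, and $Z=\Lambda_{Z,q}$ if $C_Z$ is the row $q$. This is a Markovian completion $N$.

Fix $I$ and a solution $n$ of $N_I$ with visible part $w$. Call $Z\in\mathcal V$ *free* if $I$ does not set it.

*From $N$ to $M$.* Let $L$ be admissible. For free $Z$, the variable $C_Z$ is pivotal for $Z$, so $C_Z\to Z\in L$. Put

$$K=\{A\to Z\in G_I: A\to C_Z\in L\}.$$

A $K$-path from $A$ to $Z$ gives an $L$-path from $A$ to $C_Z$, so $K$ is closed. If $q\ne p_Z$ agrees with $p_Z$ on $Pa^K_Z$, then $c_Z(q)=c_Z(p_Z)$, which forces $f_Z(q)=\{w_Z\}$. So $K$ is sufficient.

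Let $n'$ be an $L$-alternative for $X$, with visible part $w'$. For free $Z\ne X$, let $r$ be the row supporting $C_Z$. Then $r$ agrees with $w'$ on $Pa^K_Z$, and $w'_Z\in f_Z(r)$. If $r=p_Z$, then $C_Z$ has its actual value, so $w'_Z=w_Z$ by F3. Thus $w'$ is a $K$-alternative.

*From $M$ to $N$.* Let $K$ be admissible. Form $L$ from the graph of $N_I$ by removing, for each free $Z$, the edges $A\to C_Z$ with $A\notin Pa^K_Z$ and the edges $\Lambda_{Z,q}\to Z$ with $q\ne p_Z$.

For free $Z$, an $L$-path from a visible $A$ to $C_Z$ gives a $K$-path from $A$ to $Z$. The detached noise variables are childless. So $L$ is closed.

If $Pa^K_Z\ne Pa_Z$, then $p_Z$ is not a chance row, since otherwise $p_Z$, $w_Z$ and a removed parent would form a fluke. Hence $c_Z$ is constant on the rows agreeing with $p_Z$ on $Pa^K_Z$. Also, the actual values of $C_Z$ and $\Lambda_{Z,p_Z}$ determine $Z$. So $L$ is sufficient.

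Let $w'$ be a $K$-alternative for $X$ with supporting rows $r_Z$. Extend it by setting $C_Z=c_Z(r_Z)$ for free $Z\ne X$, and by computing the other mediators from their equations. The row $r_Z$ supports $C_Z$. To support $Z$, give $\Lambda_{Z,r_Z}$ the value $w'_Z$. This is allowed because either that variable is detached, or $r_Z=p_Z$ and $w'_Z=w_Z$ is its actual value. The extension is thus an $L$-alternative. ∎

The two remaining impossibility results share two lemmas. In both, $N$ is a completion of $M$, and $W$ and $Z$ are visible endogenous variables. Call a solution of $N$ *separating* if some graph that is sufficient at it has no path from $W$ to $Z$.

**Lemma 3.** Suppose that in $M$ the variable $Y$ is childless, its parents are $W$ and $Z$, and $Z$ is not an ancestor of $W$. Suppose $Y$ is not confounded in $N$. Let $n$ and $m$ be solutions of $N$ that agree on $W$, on $Z$, and on the hidden exogenous variables feeding $Y$. If $Z$ causes $Y$ at $n$ but not at $m$, then $n$ is separating and $m$ is not.

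**Proof.** Let $Q$ consist of $Y$ and the hidden variables feeding $Y$. We use three facts about $N$.

1. Every parent of a member of $Q$ lies in $Q\cup\{W,Z\}$, by C2. In particular $n$ and $m$ agree on $Q$.
2. No member of $Q$ is an ancestor of $W$ or $Z$. Indeed, the hidden members feed only $Y$, and $Y$ feeds nothing by C2.
3. $Z$ is not an ancestor of $W$, by C2.

Let $L$ be admissible at $n$, and let $n'$ be an $L$-alternative for $Z$ that changes $Y$. Suppose the conclusion fails. Then some graph $J_0$ is sufficient at $m$ and has the following property:

$$\text{if }W\text{ is a }J_0\text{-ancestor of }Z,\text{ then it is an }L\text{-ancestor of }Z.\tag{$*$}$$

If $m$ is separating, take a graph showing this. If $n$ is not separating, take the whole graph of $N$.

Let $J$ consist of the $L$-edges into $Q$ and the $J_0$-edges into all other variables. By fact 1, $J$ is sufficient at $m$. So $\mathrm{cl}(J)$ is admissible at $m$.

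I claim that $\mathrm{cl}(J)$ and $L$ have the same edges into $Q$. Let $B\to R$ be an edge of $N$ with $R\in Q$, and take a $J$-path from $B$ to $R$. If all nodes after $B$ lie in $Q$, it is an $L$-path. Otherwise its last node outside $Q$ comes after $B$, and by fact 1 that node is $W$ or $Z$. As $B\in Q\cup\{W,Z\}$, facts 2 and 3 force that node to be $Z$ and $B$ to be $W$. The segment from $W$ to $Z$ avoids $Q$ by fact 2, so it lies in $J_0$. By $(*)$ it can be replaced with an $L$-path. In both cases $B$ is an $L$-ancestor of $R$, so $B\to R\in L$. This proves the claim.

Define $m'$ to have the context of $m$, to agree with $n'$ on $Q\cup\{Z\}$, and to satisfy the equations of $N$ elsewhere. The first two requirements are compatible by fact 1. Facts 2 and 3 give $m'_W=m_W$, and F3 gives $n'_W=n_W$. So $m'$ and $n'$ agree on $Q\cup\{W,Z\}$.

By the claim, the rows supporting the endogenous members of $Q$ in $n'$ also support them in $m'$. Every other endogenous variable except $Z$ is supported by its own row in $m'$. Hence $m'$ is a $\mathrm{cl}(J)$-alternative for $Z$ that changes $Y$. So $Z$ causes $Y$ at $m$, a contradiction. ∎

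**Lemma 4.** Let $J$ be sufficient at a solution $n$ of $N$, with no path from $W$ to $Z$. Let $m$ be a solution that agrees with $n$ on all exogenous $J$-ancestors of $Z$. Then $m$ is separating.

**Proof.** Let $S$ consist of $Z$ and its $J$-ancestors. By sufficiency and induction along the graph, $m$ agrees with $n$ on $S$. Since $N$ is deterministic, these common values of the $J$-parents of an endogenous member of $S$ force its value, whatever its other parents do. Keep the $J$-edges into $S$ and all edges into other variables. The result is sufficient at $m$, and $Z$ has the same ancestors in it as in $J$. ∎

**Theorem 3(b).** *An equation $f$ with a fluke occurs in an otherwise deterministic model in which some deterministic variable $Y$ is confounded in every exact completion.*

**Proof.** Let $(p,z,A)$ be the fluke, put $a=p_A$, and fix $a'\ne a$. The variable $Z$ has equation $f$. Its parents other than $A$ have constant equations, with the values given by $p$. Add a binary exogenous $D$ and binary endogenous $W$ and $Y$, with

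$$W=1,\qquad A=\begin{cases}a&\text{if }W\ne D\\a'&\text{if }W=D,\end{cases}\qquad Y=1\iff W=1\text{ or }Z=z.$$

For $d\in\{0,1\}$, let $w^d$ be the solution with $D=d$ and $Z=z$. It is the only solution in its context when $d=1$.

At $w^0$, removing $A\to Z$ and $W\to Y$ gives an admissible graph, in which changing $Z$ allows $Y=0$. So $Z$ causes $Y$.

At $w^1$, $W$ is pivotal for $A$, and $A$ is pivotal for $Z$ because $p$ is a chance row. So every admissible graph containing $Z\to Y$ contains $W\to Y$. By F3, $Z$ does not cause $Y$.

Let $N$ be a completion in which $Y$ is not confounded. By C1, some $\lambda$ yields $w^0$ when $D=0$. Fix any such $\lambda$, and let $n$ and $m$ be the solutions in the contexts $(0,\lambda)$ and $(1,\lambda)$. Their visible parts are $w^0$ and $w^1$.

Suppose $N$ agrees with $M$ on both verdicts. By Lemma 3, $m$ is not separating, while some graph $J$ that is sufficient at $n$ has no path from $W$ to $Z$. By C1, $A$ counterfactually depends on $W$ at $n$. By F4, $W$ is then a $J$-ancestor of $A$, so $A$ is not a $J$-ancestor of $Z$. By C2, every path from $D$ to $Z$ passes through $A$, so $D$ is not a $J$-ancestor of $Z$ either. Lemma 4 now says that $m$ is separating, a contradiction. ∎

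**Corollary 1.** *A binary equation is scrambling iff it is deterministic or has no parents. It has no fluke iff none or all of its rows are chance rows.*

**Proof.** Lines have two rows, and chance rows return $\{0,1\}$. Suppose a chance row $p$ has a neighbour $q$, and take $z\in f(q)$. No proper selection has $\gamma(p)=\gamma(q)=z$, so $f$ is not scrambling. This gives the first claim. A fluke exists exactly when a chance row has a neighbour that is not a chance row. As the cube of rows is connected, this gives the second. ∎

---

**Theorem 4.** *Every model has an exact completion whose only shared hidden variables feed two variables $Z$ and $Y$, with $Z$ interior to a path from a parent of $Y$ to $Y$.*

**Proof.** For $Y\in\mathcal V$, let $\Delta_Y$ be the set of edges of $G$ that lie on a directed path from a parent of $Y$ to $Y$. It includes all edges into $Y$. The hidden variables of $N$ are:

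- the canonical noise variables $\Lambda_{Z,q}$;
- for each $Z$, an exogenous $E_Z$ ranging over the rows of $Z$;
- for each $Y$ and each $e\in\Delta_Y$, a binary endogenous $T_{e,Y}$ with equation $T_{e,Y}=1$, called a *switch of $e$*;
- for each $Z$, an endogenous $C_Z$ whose range is the disjoint union of $\mathcal R(Z)$ and the set of rows of $Z$.

*Equation of $C_Z$.* Its parents are $Pa_Z$, the variables $\Lambda_{Z,q}$, and all switches of edges into $Z$. Given a row $q$, noise values $\ell$, and switch values, let $P$ be the set of $A\in Pa_Z$ such that all switches of $A\to Z$ equal $1$. Put

$$C_Z=\begin{cases}q&\text{if }P\text{ suffices for }(q,\ell_{Z,q}),\\ \ell_{Z,q}&\text{otherwise.}\end{cases}$$

*Equation of $Z$.* Its parents are $C_Z$, $E_Z$, the variables $\Lambda_{Z,q}$, and the switches $T_{e,Z}$ for $e\in\Delta_Z$. Given values $t$ for these switches, let $P_Z(t)$ be the set of $A\in Pa_Z$ from which $Z$ can be reached along edges $e\in\Delta_Z$ with $t_{e,Z}=1$. If $C_Z\in\mathcal R(Z)$, put $Z=C_Z$. If $C_Z$ is a row $q$, put

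$$Z=\Lambda_{Z,r},\quad\text{where }r\text{ agrees with }q\text{ on }P_Z(t)\text{ and with }E_Z\text{ elsewhere.}$$

When all switches equal $1$, $C_Z$ is the row $q$ of $Z$ and $Z=\Lambda_{Z,q}$. So C1 holds, and C2 is immediate. The only hidden variables that feed two visible variables are the switches $T_{A\to Z,\,Y}$ with $Z\ne Y$. These feed just $Z$ and $Y$, and $Z$ is located as claimed.

For C3, fix $I$ and a solution $n$ of $N_I$ with visible part $w$. As before, a variable in $\mathcal V$ is *free* if $I$ does not set it.

*From $M$ to $N$.* Let $K\subseteq G_I$ be admissible at $w$. Form $L$ from the graph of $N_I$ by removing, for each free $Z$:

- the edge $E_Z\to Z$;
- both edges out of $\Lambda_{Z,q}$, for each $q\ne p_Z$;
- every edge into $Z$ or $C_Z$ from a switch of an edge that is not in $K$.

A variable that loses an outgoing edge keeps at most an edge into $C_B$ for some $B$ set by $I$. Such a $C_B$ is childless and has lost no incoming edge. So $L$ is closed.

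Next we check sufficiency for free $Z$. The variable $C_Z$ retains $Pa_Z$, $\Lambda_{Z,p_Z}$, and all switches of $K$-edges into $Z$. Whatever its other parents do, the set $P$ contains $Pa^K_Z$, and so suffices for $(p_Z,w_Z)$. Hence $C_Z=p_Z$. Likewise, whatever the detached parents of $Z$ do, we have $P_Z(t)\supseteq Pa^K_Z$. So the row $r$ agrees with $p_Z$ on $Pa^K_Z$. Either $r=p_Z$, whose noise variable is retained, or $f_Z(r)=\{w_Z\}$. Hence $Z=w_Z$, and $L$ is admissible.

Let $w'$ be a $K$-alternative for $X$ with supporting rows $r_Z$. Extend it to $n'$ by keeping the context of $n$, setting all switches to $1$, and setting each $C_Z$ to the values of $Pa_Z$ in $w'$. The hidden endogenous variables then satisfy their equations.

For free $Z\ne X$, build a supporting row as follows. Let $t_{e,Z}=1$ exactly for $e\in K$. Since $K$ is closed, $P_Z(t)=Pa^K_Z$. Let $E_Z=r_Z$, so that the equation reads $\Lambda_{Z,r_Z}$. Give that variable the value $w'_Z$. This is allowed because either it is detached, or $r_Z=p_Z$ and $w'_Z=w_Z$ is its actual value. Thus $n'$ is an $L$-alternative for $X$ with visible part $w'$.

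*From $N$ to $M$.* Let $L$ be admissible at $n$. For free $Z$, each $A\in Pa_Z$ is pivotal for $C_Z$, and $C_Z$ is pivotal for $Z$. Hence

$$A\to C_Z\to Z\ \text{ lies in }L\text{ for every edge }A\to Z\text{ of }G_I.\tag{1}$$

Let $J$ be the set of edges $A\to Z$ of $G_I$ all of whose switches are $L$-parents of $C_Z$. In the actual row of $C_Z$, set every switch that is not an $L$-parent of $C_Z$ to $0$. This makes $P=Pa^J_Z$. Since $L$ is sufficient, $C_Z$ must still equal $p_Z$. So $Pa^J_Z$ suffices for $(p_Z,w_Z)$. Thus $J$ is sufficient at $w$, and its closure $K=\mathrm{cl}(J)$ in $G_I$ is admissible.

For free $Z$, I claim that

$$Pa^K_Z\subseteq P_Z(t)\quad\text{whenever }t\text{ equals }1\text{ on all switches that are }L\text{-parents of }Z.\tag{2}$$

Take $A\in Pa^K_Z$ and a $J$-path from $A$ to $Z$. Each edge $e=B\to B'$ of this path lies in $\Delta_Z$, and $T_{e,Z}\to C_{B'}\in L$ by the definition of $J$. By (1), $T_{e,Z}$ is then an $L$-ancestor of $Z$. Closedness gives $T_{e,Z}\to Z\in L$, so $t_{e,Z}=1$. Hence $A\in P_Z(t)$, proving (2).

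Now let $n'$ be an $L$-alternative for $X$, with visible part $w'$. All switches equal $1$ in $n'$. Fix a free $Z\ne X$, and let $q$ be its row in $w'$. We must find a supporting row for $Z$ in $M_I$. By (1), $n'_{C_Z}$ is either $q$ or a member of $f_Z(q)$, and the row supporting $Z$ in $n'$ gives $C_Z$ that value. There are three cases.

1. Suppose $q=p_Z$. Applying F3 to $C_Z$ and then to $Z$ gives $w'_Z=w_Z$. So $q$ is a supporting row.
2. Suppose $q\ne p_Z$ and $n'_{C_Z}\in f_Z(q)$. Then $w'_Z=n'_{C_Z}\in f^w_Z(q)$. So $q$ is again a supporting row.
3. Suppose $q\neq p_Z$ and $n'_{C_Z}=q$. Then $w'_Z=\ell_{Z,r}$, where the noise values $\ell$ and switch values $t$ come from the row supporting $Z$ in $n'$, and $r$ agrees with $q$ on $P_Z(t)$. By (2), $r$ agrees with $w'$ on $Pa^K_Z$. If $r\ne p_Z$, then $w'_Z\in f_Z(r)=f^w_Z(r)$. If $r=p_Z$, then either $f_Z(p_Z)=\{w_Z\}$, or $\Lambda_{Z,p_Z}$ is pivotal for $Z$ and hence retained. Either way $w'_Z=w_Z$. So $r$ is a supporting row.

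Thus $w'$ is a $K$-alternative for $X$. By Proposition 1, the two directions together give C3. ∎

---

**Theorem 5.** *Exact Markovian completions exist for all models within $G_0$ whose exogenous variables have at most one child iff $G_0$ has no shortcut.*

**Proof.** (i) $\Rightarrow$ (ii). A subgraph of $G_0$ has no shortcut, and adding roots with at most one child creates none. So no path from a parent of a variable to that variable has an interior node. The completion of Theorem 4 is therefore Markovian.

(ii) $\Rightarrow$ (i). Suppose $G_0$ contains an edge $W\to Y$ and a path

$$W=R_0\to R_1\to\dots\to R_k\to Z\to Y\qquad(k\ge0).$$

Let $U$ be exogenous with range $\{0,1,2\}$, and let $D$ be exogenous and binary. Put $W=U$ and $R_i=R_{i-1}$ for $i\geq 1$. Let $Z$ and $Y$ be binary, with

$$Z\in\begin{cases}\{0,1\}&\text{if }R_k=D\\\{0\}&\text{otherwise,}\end{cases}\qquad Y=1\iff W\ne2\text{ or }Z=0.$$

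All other variables have constant equations.

For $u,d\in\{0,1\}$, consider the solution with context $(u,d)$ and $Z=0$. If $u=d$, removing $R_k\to Z$ and $W\to Y$ gives an admissible graph, which shows that $Z$ causes $Y$. If $u\ne d$, every edge of the path from $W$ to $Z$ has a pivotal tail. Then $Z\to Y$ cannot be kept without $W\to Y$, so $Z$ does not cause $Y$.

Suppose $N$ is an exact Markovian completion, and name its solutions by their contexts. By C1, choose $\lambda$ with $Z=0$ at $(0,0,\lambda)$, and $\lambda'$ with $Z=0$ at $(1,1,\lambda')$. The hidden variables feeding $Y$ are not ancestors of $Z$, by fact 2 in the proof of Lemma 3. So we may take $\lambda'$ to agree with $\lambda$ on them.

Lemma 3, applied to $(0,0,\lambda)$ and $(0,1,\lambda)$, shows that $(0,0,\lambda)$ is separating. Applied to $(1,1,\lambda')$ and $(1,0,\lambda)$, it shows that $(1,0,\lambda)$ is not separating.

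By C2, every path from $U$ to $Z$ passes through $W$. So $U$ is not an ancestor of $Z$ in a graph showing that $(0,0,\lambda)$ is separating. By Lemma 4, $(1,0,\lambda)$ is separating after all, a contradiction. ∎
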